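# MINIMAX ROBUST CONFIDENCE INTERVALS FOR LOCATION WHEN THE SCALE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

We determine how short a confidence interval for a normal mean can be when the scale $\sigma$ is unknown and the data contain a known fraction $0<\varepsilon<1/2$ of arbitrary contamination. All intervals compete, and length is measured by its worst-case $(1-\alpha)$-quantile in units of $\sigma$. For every level $1-\alpha>2/3$ the minimax length converges to an explicit $L(\varepsilon)$, which strictly exceeds the known-scale limit. The ratio of the two grows like $(1-2\varepsilon)^{-1}$ as $\varepsilon\to1/2$. For small $\varepsilon$, the limiting length of the robust sign-test interval exceeds $L(\varepsilon)$ by an exponentially small amount. We also find the exact second-order term when $\alpha\to0$ and $\log(1/\alpha)=o(n)$.

**1. Introduction.** Huber (1964) showed that the smallest maximum bias of a location estimate over an $\varepsilon$-contamination neighborhood of $N(\mu,\sigma^2)$ is $B\sigma$, where
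$$B=B(\varepsilon)=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$
For known $\sigma$, Huber (1968) obtained minimax confidence limits, and Fraiman, Yohai and Zamar (2001) obtained the $M$-estimates that give two-sided intervals of minimax length. Both constructions have limiting length $2B\sigma$.

For unknown $\sigma$, Fraiman, Yohai and Zamar left the minimax problem open. They tuned a family of $M$-estimates numerically against point mass contaminations, and found error quantiles almost equal to those for known $\sigma$. These quantiles are in units of the true scale. To form an interval one must multiply them by a scale estimate, which is itself biased. The bias bounds of Berrendero and Zamar (2001) and Adrover, Salibian-Barrera and Zamar (2004) allow for this effect for particular estimates.

Yohai and Zamar (2004) avoided scale estimation by inverting a modified sign test. At the normal model their interval has maximum limiting length $Y\sigma$, where
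$$Y=Y(\varepsilon)=\Phi^{-1}\Big(\frac{1+\varepsilon}{2(1-\varepsilon)}\Big)\quad\text{for }\varepsilon<1/3,$$
and $Y=\infty$ otherwise. They proved an optimality property at uncontaminated distributions, among nonparametric intervals. Luo and Gao (2024, Section 6.5) treat the order of the optimal length, which is $\sigma(\varepsilon+n^{-1/2})$ for small known $\varepsilon$. They also show that shrinking intervals are impossible when both $\varepsilon$ and $\sigma$ are unknown. To our knowledge, the exact minimax length for unknown $\sigma$ has not been found for any $\varepsilon>0$.

We find its limit $L(\varepsilon)$ for every $0<\varepsilon<1/2$. It satisfies $2B<L<Y$, so no way of handling the scale recovers the known-scale length. The lower bound uses the overlapping neighborhoods of Huber (1964). The difficulty lies in showing that it is sharp. Three normal distributions compatible with the data are involved: two determine the endpoints of the interval, and a third determines the unit of length. We prove that two of them coincide in the worst case. At second order they separate, and the exact coefficient at high confidence levels comes from a variational problem with three weight functions. For fixed $\alpha$ we bound the remainder by $O(n^{-1/2})$, but we do not determine its coefficient.

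Section 2 defines the problem and the least favorable distribution. Section 3 constructs an interval and proves that it is asymptotically minimax. Section 4 gives the second-order term, and Section 5 compares the answer with $2B$ and $Y$. The Appendix contains the proofs.

**2. Definitions and a least favorable distribution.** Fix $0<\varepsilon<1/2$ and put $\rho=\varepsilon/(1-\varepsilon)$. For $\theta=(\mu,\sigma)$, let $P_\theta=N(\mu,\sigma^2)$ have density $p_\theta$. Write $\theta_0=(0,1)$, $P_0=P_{\theta_0}$, $\phi=p_{\theta_0}$ and $Fw=\int w\,dF$. The observations are independent, with a common distribution in
$$\mathscr V(\theta)=\{(1-\varepsilon)P_\theta+\varepsilon H:\ H\text{ arbitrary}\}$$
for some unknown $\theta$. Their empirical distribution is $F_n$.

Following the criterion of Luo and Gao (2024), let $\ell_n(\varepsilon,\alpha)$ be the infimum of the numbers $\ell$ for which some interval $I$, possibly randomized, satisfies
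$$\mathrm P_F(\mu\notin I)\le\alpha\quad\text{and}\quad \mathrm P_F(|I|>\ell\sigma)\le\alpha\qquad\text{for all }\theta\text{ and all }F\in\mathscr V(\theta).\tag{2.1}$$

Let $d$ denote total variation distance, and for $m\ge0$ define
$$\tau(m)=\inf_{\sigma>0}d(P_0,P_{m,\sigma}).$$

LEMMA 1. *Let $m>0$.*

(a) *The infimum is attained at a unique $s=s(m)$, and $s>1$. The set $\{\phi>p_{m,s}\}$ is a bounded interval $A=(a,b)$, with $0<b<m$, $a<-b$, $ab<-1$ and*
$$(m-a)\phi(a)=(m-b)\phi(b).\tag{2.2}$$
*Moreover, $s$ maximizes $P_{m,\sigma}(A)$ over $\sigma$.*

(b) $\Phi(m)-1/2<\tau(m)<2\Phi(m/2)-1$.

(c) *The function $\tau$ is continuous and strictly increasing on $[0,\infty)$, and $1-\tau(m)\sim2\phi(1)\sqrt{2\log m}/m$ as $m\to\infty$.*

We can therefore define
$$L=L(\varepsilon)=\tau^{-1}\Big(\frac{\varepsilon}{1-\varepsilon}\Big).\tag{2.3}$$
Put $\theta^*=(L,s(L))$. The function $f^*=(1-\varepsilon)\max\{\phi,p_{\theta^*}\}$ has integral $(1-\varepsilon)(1+\rho)=1$. The corresponding distribution $F^*$ belongs to both $\mathscr V(\theta_0)$ and $\mathscr V(\theta^*)$.

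**3. Robust intervals with unknown scale.** The neighborhoods of $\theta_0$, $\theta_1$ and $\theta_2$ have a common member exactly when
$$M(\theta_1,\theta_2)=\int\max\{\phi,p_{\theta_1},p_{\theta_2}\}$$
is at most $1+\rho$. The following inequality shows that this forces $|\mu_2-\mu_1|\le L$.

THEOREM 1. *If $\mu_2-\mu_1=m>0$, then $M(\theta_1,\theta_2)\ge1+\tau(m)$. Equality holds only for $\theta_1=\theta_0$, $\theta_2=(m,s(m))$, and for the mirror image $\theta_1=(-m,s(m))$, $\theta_2=\theta_0$.*

To construct an interval we keep every parameter that fits the data, an idea related to Donoho and Liu (1988) and Davies (1995). Let $\mathscr W$ be the class of right-continuous functions $w:\mathbb R\to[0,1]$ of total variation at most 4. Put
$$S_\theta(w)=\big[(1-\varepsilon)P_\theta w^2-\{(1-\varepsilon)P_\theta w\}^2\big]^{1/2}\le\tfrac12 .$$
Fix $0<\eta\le1/2$, and let $\bar S_\theta=\max\{S_\theta,\eta\}$. Let $r_n$ be the $(1-\alpha)$-quantile of
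$$T_n=\sup_{w\in\mathscr W}\frac{(1-\varepsilon)P_0w-n^{-1}\sum_{i=1}^nU_iw(Z_i)}{\bar S_{\theta_0}(w)},$$
where the $U_i$ are Bernoulli$(1-\varepsilon)$, the $Z_i$ are standard normal, and all are independent. The supremum is unchanged if it is restricted to the countable class of rational step functions in $\mathscr W$. Define
$$\Theta_n=\{\theta:\ F_nw\ge(1-\varepsilon)P_\theta w-r_n\bar S_\theta(w)\ \text{ for all }w\in\mathscr W\}.\tag{3.1}$$
Our interval $I_n$ is the smallest closed interval, possibly empty, that contains the first coordinates of all points of $\Theta_n$. Finally, write
$$u=\sqrt{2\log(1/\alpha)/n}.$$

THEOREM 2. *Let $0<\alpha<1/3$ and $n\ge1$.*

(a) $\ell_n(\varepsilon,\alpha)\ge L(\varepsilon)$.

(b) *If $\rho+3r_n<1$, then $I_n$ satisfies* (2.1) *with $\ell=\tau^{-1}(\rho+3r_n)$.*

(c) *If $u\le1$, then $r_n\le u+K(n^{-1/2}+u^2)$, where $K$ depends only on $\eta$.*

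*Consequently $\ell_n(\varepsilon,\alpha)\to L(\varepsilon)$ as $n\to\infty$, and $I_n$ is asymptotically minimax.*

**4. Minimaxity to second order.** From now on $s$ and $A=(a,b)$ refer to $m=L$. Let $\lambda=\phi(b)-\phi(a)>0$ and $h(x)=(x,x^2-1)$. By (2.2),
$$P_0(1_Ah)=(-\lambda,-\lambda L).\tag{4.1}$$
Let $S(w)$ be the standard deviation of $w$ under $F^*$, and let $\mathscr D$ be the set of measurable $w$ with $0\le w\le1_A$. Put
$$J(w)=S(w)+S(1_A-w)+S(1_A)$$
and
$$C(\varepsilon)=\frac{\min\{J(w):\ w\in\mathscr D,\ P_0(wh)=(-\lambda,0)\}}{(1-\varepsilon)\lambda}.\tag{4.2}$$
The three terms of $J$ account for sampling error in the lower endpoint, the unit of length and the upper endpoint. As in the optimality problem of Hampel (1974), the solution is a truncated score.

LEMMA 2. (a) *The point $(-\lambda,0)$ is interior to $\mathscr M=\{P_0(wh):w\in\mathscr D\}$.*

(b) *The minimum in* (4.2) *is attained at a function $w_1=1_A\min\{1,q^+\}$, where $q$ is a polynomial of degree at most two.*

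Put $w_0=1_A-w_1$ and $w_2=1-1_A$. By (4.1) and the constraint in (4.2), none of $w_0,w_1,w_2$ is a.e. constant. In the definition of $I_n$ we now take $\eta=\min_iS(w_i)/2$.

THEOREM 3. *For every $0<\varepsilon<1/2$ there are $K<\infty$ and $u_0>0$ such that, whenever $\alpha\le1/4$ and $u\le u_0$,*
$$\left|\ell_n(\varepsilon,\alpha)-L(\varepsilon)-C(\varepsilon)\sqrt{\frac{2\log(1/\alpha)}n}\right|\le K\left(\frac1{\sqrt n}+\frac{\log(1/\alpha)}n\right).\tag{4.3}$$
*The upper bound is achieved by $I_n$.*

When $\alpha\to0$ and $\log(1/\alpha)=o(n)$, the right side of (4.3) is $o(u)$. In that range no interval improves on either $L$ or $C$.

**5. The price of unknown scale.** The next theorem describes the two constants at the ends of the range of $\varepsilon$.

THEOREM 4. (a) *$L>2B$ for all $0<\varepsilon<1/2$.*

(b) *For $\varepsilon<1/3$,*
$$0<\Phi(Y)-\Phi(L)<\Phi\Big(-\frac{L}{\sinh(L^2/2)}\Big).$$
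*In particular, $0<Y-L\le\exp\{-(1+o(1))/(\pi\varepsilon^2)\}$ as $\varepsilon\to0$.*

(c) *As $\varepsilon\to1/2$,*
$$L\sim\frac1{1-2\varepsilon}\sqrt{\frac1{\pi e}\log\frac1{1-2\varepsilon}}\qquad\text{and}\qquad\frac L{2B}\sim\frac{\phi(1)}{2(1-2\varepsilon)}.$$

(d) *As $\varepsilon\to0$, $C(\varepsilon)=\sqrt{2\pi}\,\{1+\tfrac23\sqrt\varepsilon+o(\sqrt\varepsilon)\}$.*

By part (b), for small $\varepsilon$ the assumption of normality does almost nothing for the worst-case limiting length unless the scale is also known. At $\varepsilon=0.1$ the bound gives $Y-L<10^{-11}$. For $\varepsilon\ge1/3$, on the other hand, $Y$ is infinite and $L$ is finite. Table 1 gives approximate values, which are not used in the proofs.

TABLE 1
*Maximum limiting lengths in units of $\sigma$*

| $\varepsilon$ | 0.10 | 0.20 | 0.25 | 0.30 | 1/3 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|---|
| Known scale, $2B$ | 0.279 | 0.637 | 0.861 | 1.13 | 1.35 | 1.93 | 2.67 |
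| Unknown scale, $L$ | 0.282 | 0.674 | 0.955 | 1.35 | 1.73 | 3.18 | 6.84 |
| Sign test, $Y$ | 0.282 | 0.674 | 0.967 | 1.47 | $\infty$ | $\infty$ | $\infty$ |

Part (d) shows a cost that is larger for small $\varepsilon$. When $\sigma$ is known, Hoeffding's inequality gives an interval around the median in which the coefficient of $u$ is $1/\{(1-\varepsilon)\phi(B)\}=\sqrt{2\pi}\{1+O(\varepsilon)\}$. The coefficient $C(\varepsilon)$ exceeds this by a relative amount of order $\sqrt\varepsilon$, whereas $L/(2B)=1+O(\varepsilon^2)$.

## APPENDIX

Distinct normal densities agree at no more than two points. By dominated convergence, the integral of the maximum of finitely many distinct normal densities is therefore differentiable in their parameters. Its derivative can be computed with the regions where each density is largest held fixed. We also use
$$\sigma\frac{\partial}{\partial\sigma}P_{\mu,\sigma}(x,y)=(\mu-y)p_{\mu,\sigma}(y)-(\mu-x)p_{\mu,\sigma}(x).\tag{A.1}$$
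For $\sigma>1$, the set $\{\phi>p_{m,\sigma}\}$ is a bounded interval containing 0. Solving a quadratic equation shows that its endpoints satisfy
$$a+b=-\frac{2m}{\sigma^2-1},\qquad ab=-\frac{m^2+\sigma^2\log\sigma^2}{\sigma^2-1}.\tag{A.2}$$

PROOF OF LEMMA 1. For $\sigma\le1$ we have
$$d(P_0,P_{m,\sigma})\ge\Phi(m/2)-\Phi(-m/(2\sigma))\ge2\Phi(m/2)-1,$$
with equality at $\sigma=1$. The derivative of the distance at $\sigma=1$ is $-(m/2)\phi(m/2)<0$, and the distance tends to 1 as $\sigma\to\infty$. Hence a minimizer $s>1$ exists, and the upper bound in (b) holds.

Now (A.2) gives $a<-b<0$ and $ab<-1$. Stationarity at $s$ and (A.1) give (2.2), which implies $b<m$. For any $\mu>b$, (A.1) shows that $P_{\mu,\sigma}(A)$ has just one stationary point in $\sigma$. It is a strict global maximum, located at
$$\sigma^2=\frac{(\mu-a)^2-(\mu-b)^2}{2\log\{(\mu-a)/(\mu-b)\}}.\tag{A.3}$$
For $\mu=m$ this point must be $s$. Thus for $\sigma\ne s$,
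$$d(P_0,P_{m,\sigma})\ge P_0(A)-P_{m,\sigma}(A)>\tau(m).$$
This proves (a). Also $\tau(m)=(P_{m,s}-P_0)(A^c)>(P_{m,s}-P_0)(m,\infty)=\Phi(m)-1/2$, which completes (b).

If $m'>m$, then $P_{m',\sigma}(A)<P_{m,\sigma}(A)\le P_{m,s}(A)$ for all $\sigma$. Taking $\sigma=s(m')$ gives $\tau(m')>\tau(m)$. Continuity follows from $|\tau(m)-\tau(m')|\le d(P_0,P_{m-m',1})$.

Finally, $1-\tau(m)=\max_\sigma\int\min\{\phi,p_{m,\sigma}\}$. Put $t=\sqrt{2\log m}$. Since $p_{m,\sigma}(x)\le\phi(1)/|m-x|$, this maximum is at most $2t\phi(1)/(m-t)+2/m$. For $\sigma=m$, on $[-t,t]$ we have $\phi\ge\phi(0)/m\ge p_{m,m}$, and $mp_{m,m}\to\phi(1)$ uniformly. This gives the matching lower bound. □

PROOF OF THEOREM 1. Fix $m$, let $s,a,b$ be as in Lemma 1, and write $p_i=p_{\theta_i}$. We minimize $M$ over $(\mu_1,\log\sigma_1,\log\sigma_2)\in\mathbb R^3$. As this vector tends to infinity, $\max_id(P_0,P_{\theta_i})\to1$, so $\liminf M\ge2$. The two stated configurations have $M=1+\tau(m)<2$. A minimizer therefore exists and has $M\le1+\tau(m)$. We show that every minimizer is one of these two.

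*Case* 1: $\min\{\sigma_1,\sigma_2\}\le1$. By reflection assume $\sigma_1\le1$. Then
$$M\ge1+d(P_{\theta_1},P_{\theta_2})\ge1+\tau(m/\sigma_1).$$
Lemma 1 forces $\sigma_1=1$ and $\sigma_2=s$, and we must have $\phi\le\max\{p_1,p_2\}$ everywhere. Evaluating at 0 gives $\mu_1=0$, as required.

*Case* 2: $\sigma_1,\sigma_2>1$ and $0\notin(\mu_1,\mu_2)$. By reflection assume $\mu_1\ge0$. Then $M\ge1+d(P_0,P_{\theta_2})\ge1+\tau(\mu_2)$. This forces $\mu_1=0$, $\theta_2=(m,s)$ and $p_1\le\max\{\phi,p_2\}$ everywhere. Comparing tails gives $\sigma_1\le s$. Since $t\log t/(t-1)$ is increasing, (A.2) yields
$$\frac{\sigma_1^2\log\sigma_1^2}{\sigma_1^2-1}\le\frac{s^2\log s^2}{s^2-1}<|ab|<a^2.$$
The left side is the square of the crossing points of $p_1$ and $\phi$. Hence $p_1(a)>\phi(a)=p_2(a)$, a contradiction.

*Case* 3: $\sigma_1,\sigma_2>1$ and $\mu_1<0<\mu_2$. By reflection assume $\sigma_2\ge\sigma_1$. Let $f=\max\{\phi,p_1,p_2\}$, and let $A_0,A_1,A_2$ be the regions where $\phi,p_1,p_2$, respectively, are strictly largest. The set $A_0$ is a bounded interval containing 0. Because $\int f'=0$, the derivative of $M$ under a common shift of $\mu_1$ and $\mu_2$ is
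$$-\int_{A_1\cup A_2}f'=\int_{A_0}\phi'.$$
It vanishes, so $A_0=(-t,t)$ for some $t>0$.

At $\pm t$ we have $\max\{p_1,p_2\}=\phi(t)$. Since $p_1(t)<p_1(-t)$ and $p_2(-t)<p_2(t)$, it follows that $p_1(-t)=p_2(t)=\phi(t)$. The convex function $\log(p_2/p_1)$ is thus negative at $-t$ and positive at $t$. Hence
$$A_1=(y,-t),\qquad A_2=(-\infty,y)\cup(t,\infty),$$
where $y=-\infty$ exactly when $\sigma_1=\sigma_2$. By (A.1), stationarity in $\sigma_1$ and $\sigma_2$ gives
$$(\mu_1+t)\phi(t)=(\mu_1-y)f(y),\qquad(\mu_2-t)\phi(t)=(\mu_2-y)f(y).\tag{A.4}$$

If $y=-\infty$, the right sides are zero. Then $\mu_2=-\mu_1=t$ and $M=2\Phi(m/2)>1+\tau(m)$, a contradiction.

If $y$ is finite, the second equation shows that $\kappa=f(y)/\phi(t)$ lies in $(0,1)$. Put $v_i=(\mu_i-y)/\sigma_i$. By (A.4), $(\mu_1+t)/\sigma_1=\kappa v_1$ and $(\mu_2-t)/\sigma_2=\kappa v_2$. Since $\kappa=p_1(y)/p_1(-t)=p_2(y)/p_2(t)$, we get
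$$\kappa=\exp\{-(1-\kappa^2)v_i^2/2\},\qquad i=1,2.$$
Thus $v_1^2=v_2^2$. Then $p_1(y)=p_2(y)$ forces $\sigma_1=\sigma_2$, contrary to the finiteness of $y$. □

PROOF OF THEOREM 2. (a) Suppose that (2.1) holds. Under $F^*$, with probability at least $1-3\alpha>0$, the interval contains both 0 and $L$ and has length at most $\ell$. Hence $\ell\ge L$.

(b) By equivariance assume that the true parameter is $\theta_0$. Represent the $i$th observation as $Z_i$ if $U_i=1$, and as a draw from $H$ otherwise. Then $F_nw\ge n^{-1}\sum U_iw(Z_i)$ for all $w\in\mathscr W$. So $\theta_0\in\Theta_n$ on the event $\{T_n\le r_n\}$, which has probability at least $1-\alpha$.

On this event take any $\theta_1,\theta_2\in\Theta_n$. Let $v_0,v_1,v_2$ be nonnegative functions with sum 1, each of variation at most 4. Adding the inequalities (3.1) for their right-continuous versions gives
$$\sum_{i=0}^2P_{\theta_i}v_i\le(1+\rho)\Big\{1+r_n\sum_{i=0}^2\bar S_{\theta_i}(v_i)\Big\}.\tag{A.5}$$
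As in Yatracos (1985), we apply this to sets defined by comparing densities. Let $v_i$ be the indicator of the region where $p_{\theta_i}$ is largest, with ties broken by index. It is a product of two indicators of variation at most 2, so it is admissible. Since $\bar S\le1/2$ and $\rho<1$,
$$M(\theta_1,\theta_2)\le1+\rho+3r_n.\tag{A.6}$$
Theorem 1 now gives $|\mu_2-\mu_1|\le\tau^{-1}(\rho+3r_n)$.

(c) Integration by parts bounds $\eta T_n$ by five times a Kolmogorov statistic, obtained by placing the points with $U_i=0$ at $-\infty$. Hence $\mathrm ET_n\le K/\sqrt n$.

We use the following inequality of Bousquet (2002). Let $T$ be the supremum of the empirical means, based on $n$ i.i.d. observations, of a countable class of centered functions that are bounded by $c$ and have variances at most 1. Then, with probability at least $1-e^{-x}$,
$$T\le\mathrm ET+\sqrt{2x(1+2c\,\mathrm ET)/n}+cx/(3n).$$
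Taking $c=1/\eta$ and $x=\log(1/\alpha)$ proves (c). □

PROOF OF LEMMA 2. (a) The set $\mathscr M$ is convex. For $\beta\ne0$, the polynomial $\beta\cdot h$ is either a multiple of $x$ or has two simple roots with product $-1$. Since $ab<-1$, it changes sign in $A$. The support function of $\mathscr M$ is therefore positive in every direction, so 0 is an interior point.

Since $a<-1$, there is $y\in(-1,0)$ with $y\phi(y)=a\phi(a)$. Equivalently, $(a^2-y^2)/\log(a^2/y^2)=1$. The logarithmic mean exceeds the geometric mean, so $|ay|<1$, and hence $|y|<b$. The function $1_{(a,y)}$ gives the point $(\phi(a)-\phi(y),0)$ of $\mathscr M$, and $\phi(y)-\phi(a)>\lambda$. Thus $(-\lambda,0)$ lies strictly between this point and the interior point 0.

(b) The set $\mathscr D$ is weakly compact in $L^2(F^*)$, and $J$ is convex and continuous. So a minimizer $w_1$ exists. Define $w_0$ and $w_2$ as in Section 4, and let
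$$g_i=(w_i-F^*w_i)/S(w_i),\qquad i=0,1,2.$$
The minimum of $J$ for a prescribed value of $P_0(wh)$ is a convex function on $\mathscr M$. By (a), it has a subgradient at $(-\lambda,0)$. Since $f^*=(1-\varepsilon)\phi$ on $A$, there is therefore $\gamma=(\gamma_1,\gamma_2)$ such that $w_1$ minimizes $J(w)-F^*(w\,\gamma\cdot h)$ over all of $\mathscr D$.

The gradient of this functional at $w_1$ is $-D$, where $D=\gamma\cdot h-g_1+g_0$. Thus, a.e. on $A$, $w_1=1$ where $D>0$ and $w_1=0$ where $D<0$. On $A$ we can write $D=\{1/S(w_0)+1/S(w_1)\}(q-w_1)$, with $q$ of degree at most two. This gives the stated form of $w_1$. The same conditions give
$$\max\{\gamma\cdot h-g_1,\,-g_0\}=w_1(\gamma\cdot h-g_1)-w_0g_0\quad\text{a.e. on }A,\tag{A.7}$$
which is needed below. □

PROOF OF THEOREM 3. All constants in this proof depend only on $\varepsilon$. Note that $n^{-1/2}\le u$, and that $P_0(A)+P_{\theta^*}(A^c)=1+\rho$.

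*Upper bound.* Write $r=r_n$, which is $O(u)$ by Theorem 2(c). Let the true parameter be $\theta_0$, and work on the event $\theta_0\in\Theta_n$. Take $\theta_1,\theta_2\in\Theta_n$ with $\Delta=\mu_2-\mu_1-L\ge0$. We show that $\Delta\le Cr+O(r^2)$.

For small $r$, the pairs satisfying $\Delta\ge0$ and (A.6) form a compact set. By Theorem 1, these sets decrease to the two equality configurations as $r\downarrow0$. We use only (A.5) and (A.6), which are invariant under reflection. So, by taking $u_0$ small, we may assume that $(\theta_1,\theta_2)$ is as close as we wish to $(\theta_0,\theta^*)$. Put $\delta=\theta_1-\theta_0$ and $\xi=\mu_2-L=\Delta+\mu_1$.

By (A.3), $\max_\sigma P_{\mu,\sigma}(A)$ is a smooth function of $\mu$ near $L$. Its derivative at $L$ is $p_{\theta^*}(a)-p_{\theta^*}(b)=-\lambda$. Hence
$$P_{\theta_2}(A^c)\ge P_{\theta^*}(A^c)+\lambda\xi-K\xi^2.\tag{A.8}$$
Uniformly in $w\in\mathscr D$, we have $P_{\theta_1}w=P_0w+\delta\cdot P_0(wh)+O(|\delta|^2)$. Therefore
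$$P_0(1_A-w)+P_{\theta_1}w+P_{\theta_2}(A^c)\ge1+\rho+\lambda\xi+\delta\cdot P_0(wh)-K(\Delta^2+|\delta|^2).\tag{A.9}$$
The left side is at most $M(\theta_1,\theta_2)\le1+\rho+3r$.

By Lemma 2(a), there is a fixed $\kappa>0$ such that $w$ can be chosen with $\delta\cdot P_0(wh)=-\lambda\mu_1+\kappa|\delta|$. Then (A.9) gives
$$\lambda\Delta+\kappa|\delta|\le3r+K(\Delta^2+|\delta|^2).$$
As $\Delta$ and $|\delta|$ are small, both are $O(r)$. From (A.6) and (A.8) we then get $P_{\theta_2}(A^c)=P_{\theta^*}(A^c)+O(r)$.

Now $S_{\theta_0}=S$ on $\mathscr D$, and $S_{\theta^*}(w_2)=S(w_2)$. By the choice of $\eta$, it follows that $\bar S_{\theta_i}(w_i)=S(w_i)+O(r)$ for $i=0,1,2$. By Lemma 2(b), each $w_i$ has variation at most 4. Apply (A.5) with $v_i=w_i$, and (A.9) with $w=w_1$, to obtain
$$\lambda\Delta\le(1+\rho)\,rJ(w_1)+O(r^2).$$
Thus $|I_n|\le L+Cr+O(r^2)$. Theorem 2(c) completes the upper bound.

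*Lower bound.* We construct three nearby distributions and apply a standard change of measure. Let $\gamma$ and the bounded functions $g_i$ be as in the proof of Lemma 2. For small $r>0$ and $|\xi|\le(|\gamma_1|+C+1)r$, put
$$\theta_1=\theta_0+r\gamma,\qquad\theta_2=(L+\xi,s),\qquad k_i=p_{\theta_i}e^{-rg_i},\qquad f_r=(1-\varepsilon)\max_{0\le i\le2}k_i.$$
For $i=0,1$,
$$\log(k_2/k_i)=\tfrac12(1-s^{-2})(x-a)(x-b)+O\{r(1+x^2)\}.$$
Hence the largest $k_i$ is $\max\{k_0,k_1\}$ on $A$ and $k_2$ on $A^c$, except within distance $O(r)$ of $a$ and $b$. There the $k_i$ differ by $O(r)$, so the exceptional set contributes an error $O(r^2)$.

Using (A.7) and $F^*(w_ig_i)=S(w_i)$, we find
$$(1-\varepsilon)\int_A\max\{k_0,k_1\}=F^*(A)-r\{(1-\varepsilon)\lambda\gamma_1+S(w_0)+S(w_1)\}+O(r^2),$$
$$(1-\varepsilon)\int_{A^c}k_2=F^*(A^c)+(1-\varepsilon)\lambda\xi-rS(w_2)+O(r^2).$$
Also $\int|f_r-f^*|=O(r)$ and $F^*g_i=0$. Consequently
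$$N_i:=\int f_re^{rg_i}=\int f_r+O(r^2)=1+(1-\varepsilon)\lambda(\xi-r\gamma_1-Cr)+O(r^2).$$
Choose $\xi=r\gamma_1+Cr-K_0r^2$, with $K_0$ so large that $N_0,N_1,N_2\le1$ for all small $r$. Let $Q_i$ have density $f_re^{rg_i}/N_i$. This density is at least $(1-\varepsilon)p_{\theta_i}$, so $Q_i\in\mathscr V(\theta_i)$. Moreover,
$$\mu_2-\mu_1=L+Cr-K_0r^2.$$

Let $R$ have density proportional to $f_r$. Then $dQ_i/dR=e^{rg_i}/Re^{rg_i}$ and $\operatorname{Var}_Rg_i=1+O(r)$. Under $R$, the variable $\log(dQ_i/dR)$ therefore has mean $-r^2/2+O(r^3)$ and variance at most $2r^2$. By Chebyshev's inequality, with $R^n$-probability at least $11/12$,
$$\log(dQ_i^n/dR^n)\ge-nr^2/2-K_1nr^3-5r\sqrt n.$$

Suppose that $I$ satisfies (2.1) with $\ell<\mu_2-\mu_1$. The events
$$E_0=\{|I|>\ell\},\qquad E_1=\{\mu_1\notin I\},\qquad E_2=\{\mu_2\notin I\}$$
cover the sample space. One of them has probability at least $1/3$ under $R^n$, and for that one
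$$\alpha\ge Q_i^n(E_i)\ge\tfrac14\exp\{-nr^2/2-K_1nr^3-5r\sqrt n\}.$$
Taking logarithms gives $u\le r+K_1r^2+5/\sqrt n$.

Now set $r=u-K_1u^2-6/\sqrt n$. If $r>0$, the last inequality fails, so $\ell_n\ge L+Cr-K_0r^2$. If $r\le0$, Theorem 2(a) gives $\ell_n\ge L\ge L+Cr$. In either case the lower bound in (4.3) follows. □

PROOF OF THEOREM 4. (a) By Lemma 1(b), $\tau(2B)<2\Phi(B)-1=\rho$.

(b) Since $\Phi(Y)-1/2=\rho=\tau(L)$, Lemma 1(b) gives the first inequality. For the second, take $\sigma=e^{L^2/2}$. Then $\phi$ and $p_{L,\sigma}$ cross at $L$. By (A.2), they also cross at $a'=-L-2L/(\sigma^2-1)$. Hence
$$\rho\le d(P_0,P_{L,\sigma})<\Phi(L)-\tfrac12+\Phi\{(a'-L)/\sigma\},$$
and $(L-a')/\sigma=L/\sinh(L^2/2)$. The last assertion follows because $2B<L<Y$ implies $L\sim\sqrt{2\pi}\,\varepsilon$.

(c) Use Lemma 1(c), together with $1-\rho\sim2(1-2\varepsilon)$ and $B^2\sim2\log\{1/(1-2\varepsilon)\}$.

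(d) As $\varepsilon\to0$, we have $\phi(0)L\sim\varepsilon$ and $|a|>1/b>1/L$. So $\Phi(a)$ and $|a|\phi(a)$ are smaller than every power of $\varepsilon$. By (2.2), $b\sim L$, and $\lambda=\phi(0)+O(\varepsilon^2)$.

In terms of $v=1_A-w\in\mathscr D$, the constraints in (4.2) read
$$P_0(vx)=0,\qquad P_0\{v(1-x^2)\}=\lambda L.\tag{A.10}$$
They imply $P_0(v|x|)=2P_0(vx^+)\le\phi(0)L^2$. Splitting at $|x|=L$ then gives $P_0v\le3\phi(0)L$. Hence, uniformly over such $v$, both $S(1_A)$ and $S(1_A-v)$ equal $1/2+O(\varepsilon)$, and $S(v)^2=P_0v^2+O(\varepsilon^2)$. It remains to show that the minimum of $P_0v^2$ under (A.10) is asymptotic to $4\varepsilon/9$.

By (A.10) and the Cauchy–Schwarz inequality,
$$2\lambda L^2=P_0[v\{x+2L(1-x^2)\}]\le P_0\{v(x+2L)^+\}\le\{9\phi(0)L^3\,P_0v^2\}^{1/2}.$$
So $P_0v^2\ge(4/9+o(1))\varepsilon$.

Conversely, take $v=k(x+c)^+1_A$. Since $\int_{-t}^1y(y+t)\,dy=(1+t)^2(2-t)/6$, the first equation in (A.10) has a solution $c\sim2L$. The second then gives $k\sim2/(9L)$. Thus $\sup v\to2/3$, so $v\in\mathscr D$ for small $\varepsilon$, and $P_0v^2\sim9k^2\phi(0)L^3\sim4\varepsilon/9$. □
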